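# The Price of Adaptive Refresh: Optimal Oracle Inequalities under an Anytime-Valid Monitor

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitored prediction service should run its cheapest configuration without setting off its reliability alarm. Dubey and Huo (2026) ask whether a controller can come within $o(T)$ of the best validity-preserving alternative over $T$ queries. We answer this for arbitrary drift and for monitors that check every time window, holding the controller to exactly the same monitor as its competitors.

The obstacle is that a configuration served for $\ell$ queries may legitimately leave $\varphi(\ell)\approx\sqrt\ell$ excess misses for its successor. This leads to online learning in which an epoch of length $\ell$ carries a fee $\varphi(\ell)$. We determine the minimax regret of that game for every concave $\varphi$, up to absolute constants with full information and up to logarithms with bandit feedback. For $\varphi(\ell)=\sqrt\ell$ the rates are $\Theta(\sqrt T\log T)$ and $\widetilde\Theta(T^{2/3})$, whereas limiting the number of switches gives $T^{2/3}$ and $T^{3/4}$. A fee that grows like the square root of the epoch therefore costs only logarithmically more than a constant fee.

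The same rates bound the overhead of a controller whose switching never causes an alarm. Neither exponent can be improved over the class of monitors with $\varphi(\ell)\le\sqrt\ell$. For a monitor that checks only the total since deployment, no $o(T)$ overhead is possible.

## 1 Introduction

**Motivating application.** In federated conformal retrieval-augmented generation, nodes send compressed scores to a hub, which returns an answer set. A *miss* is a set without the true answer. Bit budgets, retrievers and models differ both in cost and in how often they miss. Dubey and Huo (2026) show that one false-alarm guarantee can span any number of changes of configuration, or *refreshes*. They leave open whether a controller can also make its communication cost nearly optimal.

**The challenge.** If every configuration keeps its conditional miss probability within the allowance, so does any switching rule, and ordinary regret minimization suffices. Monitors are deployed because drift can destroy that premise.

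What can still be checked is whether a configuration's record of misses passes the monitor, and switching does not preserve this property. A configuration may be cheapest exactly when it misses most, so a controller that follows low costs collects the bad stretches of all of them. A valid monitor must tolerate about $\sqrt\ell$ excess misses in $\ell$ queries, and these tolerated excesses add up across epochs.

**Problem formulation.** We fix a monitor, $N$ configurations and an arbitrary stream. The controller may raise an alarm only while serving a configuration that would fail the monitor on its own. Its cost is compared with that of the cheapest configuration that passes.

**State of the art.** Work on adversarial long-term constraints bounds a total violation or enforces one total budget (Liakopoulos et al., 2019; Braverman et al., 2025). It does not keep every window within the competitor's own bound.

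The standard tool for competing with policies that carry state is to switch rarely (Geulen et al., 2010; Emek et al., 2020). With $s\le\sqrt T$ switches the best full-information regret is about $T/s$, and the best bandit regret is about $T/\sqrt s$ (Dekel et al., 2014a; Altschuler and Talwar, 2018). Adding the fee bound $s\,\varphi(T/s)$ and optimizing gives the columns marked "counting" in Table 1.

| Fee $\varphi(\ell)=\ell^\gamma$ | Full information: counting | Full information: minimax | Bandit: counting | Bandit: minimax |
|---|---|---|---|---|
| $0\le\gamma<1/2$ | $T^{1/(2-\gamma)}$ | $\sqrt T$ | $T^{(2-\gamma)/(3-2\gamma)}$ | $T^{2/3}$ |
| $\gamma=1/2$ | $T^{2/3}$ | $\sqrt T\log T$ | $T^{3/4}$ | $T^{2/3}$ |
| $1/2<\gamma<1$ | $T^{1/(2-\gamma)}$ | $T^\gamma$ | $T^{(2-\gamma)/(3-2\gamma)}$ | $T^{1/(2-\gamma)}$ |

*Table 1: Regret including fees, for fixed $N$. The full-information minimax rates are exact up to constants. The other entries omit logarithms.*

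**What we propose.** Our controller, *Settled Refresh*, clears the outstanding excess before each new configuration is served. Two new learning rules choose the configurations. With full information, each configuration has a bettor whose stake moves against friction at every time scale. With bandit feedback, the learner explores on a random Cantor set and extrapolates its weights into the gaps.

**Advantages of the proposed method.** The validity guarantee holds on every path and needs no stationarity. The monitor is not loosened for the controller, which is also not told which configurations are valid. The full-information rule applies equally to other systems whose takeover cost grows with time.

**What is inherited, what we use, and what is new.** The question and the setting come from Dubey and Huo (2026). We use coin betting (Orabona and Pál, 2016), the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), randomized telescoping (Rhee and Glynn, 2015), and the lower bound of Dekel et al. (2014a). Paying for a constant switching cost out of gains from trends goes back to Kapralov and Panigrahy (2011) and Daniely and Mansour (2019). To our knowledge the two algorithms, the minimax rates for general $\varphi$ and the resulting oracle inequalities are new.

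**Organization.** Section 2 gives the model, Section 3 the controller and Section 4 the results. Appendices A and B prove the upper and lower bounds, and Appendix C discusses related work.

## 2 Problem formulation

**One query.** At query $t\le T$, configuration $a\in[N]$ has a cost $c_t(a)\in[0,1]$, such as normalized uplink, and a miss indicator $m_t(a)\in\{0,1\}$. This *stream* is arbitrary but fixed in advance.

Before the query, the controller picks a configuration $A_t$ to run and decides whether to serve its answer set. If it serves, it pays $c_t(A_t)$ and records $M_t=m_t(A_t)$. Otherwise it *falls back* to the full answer list, pays $1$ and records $M_t=0$.

Under *own feedback* (the bandit case) it then sees $c_t(A_t)$ and $m_t(A_t)$. Under *shadow feedback* (full information) it sees these values for every configuration.

**The monitor checks every window.** An *envelope* is a function $\varphi$ on the nonnegative integers with $\varphi(0)=0$ and $\varphi(1)=1$, whose increments $d_\ell=\varphi(\ell)-\varphi(\ell-1)$ are nonnegative and nonincreasing. In particular it is subadditive.

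Fix an allowance $\alpha\in(0,1)$. The *excess* of an interval $I$ is $\sum_{t\in I}(M_t-\alpha)$. The monitor *alarms at $t$* if $M_t=1$ and some interval $I$ ending at $t$ has excess at least $\varphi(|I|)$. Trimming an interval to its last miss shows that no alarm ever occurs exactly when every interval has excess below $\varphi(|I|)$.

The envelope $\varphi(\ell)=\min\{\ell,K\}$ gives the CUSUM test (Page, 1954). The main example is
$$\varphi(\ell)=\min\{\ell,\sigma\sqrt\ell\},\qquad \sigma^2=\max\{1,\tfrac12\ln(T^2/\delta)\}.$$
If every conditional miss probability is at most $\alpha$, the Azuma–Hoeffding inequality and a union bound over intervals show that this monitor ever alarms with probability at most $\delta$.

**Valid configurations and sound controllers.** A configuration is *valid* on a stream if its own sequence $(m_t(a))_t$ raises no alarm. A controller is *sound* if, on every stream and almost surely, each alarm occurs at a query served by an invalid configuration.

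**The goal.** Assuming that some configuration is valid, we seek a sound controller with small *overhead*
$$\mathbb E[\text{total cost}]-\min_{a\text{ valid}}\sum_t c_t(a).$$

**The refresh game isolates the cost of change.** In this game there are no misses and no fallback. An *epoch* is a maximal run of rounds on which $A_t$ is constant. If the epochs have lengths $\ell_1,\ell_2,\dots$, the regret is
$$\mathbb E\Big[\sum_t c_t(A_t)+\sum_e\varphi(\ell_e)\Big]-\min_a\sum_t c_t(a).$$
Write $V^{\rm sh}$ and $V^{\rm own}$ for its minimax values under the two kinds of feedback. The envelope $\min\{\ell,1\}$ gives the classical unit switching cost.

Both values depend on $\varphi$ through the index
$$S(H)=\sum_{\ell=1}^H d_\ell\big(\sqrt\ell-\sqrt{\ell-1}\big).$$
We have $1\le S(H)\le\sqrt H$. The ratio $S(H)/\sqrt H$ is a weighted average of $d_1,\dots,d_H$ and is nonincreasing in $H$. Since $d_\ell\le\varphi(\ell)/\ell$,
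$$\frac12\sum_{\ell\le H}\frac{d_\ell}{\sqrt\ell}\ \le\ S(H)\ \le\ (1+\ln H)\max_{\ell\le H}\frac{\varphi(\ell)}{\sqrt\ell}.\tag{1}$$
Given $H$, put $\omega_j=d_j-d_{j+1}$ for $j<H$, and $\omega_H=d_H$. These weights are nonnegative and sum to one, and
$$\sum_{j=\ell}^H\omega_j=d_\ell\quad(\ell\le H),\qquad \sum_{j=1}^H\omega_j\sqrt j=S(H).\tag{2}$$

**Scope.** The horizon is known and labels arrive immediately. Random streams are covered by conditioning, provided they do not react to the controller. The cost of obtaining shadow feedback is not counted, whereas own feedback needs no extra uplink.

## 3 Proposed method: Settled Refresh

Section 3.1 turns a player of the refresh game into a controller. Sections 3.2 and 3.3 give the players.

### 3.1 Settle, then serve

**A new configuration starts without debt.** Define the debt by $Q_0=0$ and $Q_t=\max\{0,Q_{t-1}+M_t-\alpha\}$. It is the largest excess of a possibly empty interval ending at $t$.

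The controller runs the player's choice $A_t$. It serves $A_t$ if that configuration is not retired and either $Q_{t-1}=0$ or the same configuration was served at $t-1$. Otherwise it falls back. A configuration is *retired* when an alarm occurs while it is served.

**The player sees rescaled costs.** It is given $(\alpha/3)\tilde c_t(a)$, where $\tilde c_t(a)$ is either $c_t(a)$ or $1$. Under shadow feedback, we use $1$ once the sequence $m(a)$ has alarmed before $t$. Under own feedback, we use $1$ if $a$ was retired before the current root block of Section 3.3 began.

### 3.2 Shadow feedback: bet against friction

**One bettor drags an anchor for each time scale.** Let $\kappa=\lfloor\log_2N\rfloor$, $H=\lfloor T/\kappa\rfloor$ and $S=S(H)$. For $1\le j<H$ set
$$\theta_j=\tfrac12\sqrt{j/H},\qquad b_j=4\omega_j\sqrt{jH}.$$
Also set $b_0=32\sqrt H$, $\varepsilon=3S/\sqrt H$ and $U=\sum_{0\le j<H}b_j$. By (2), $U\le36S\sqrt H$.

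A bettor holds a log-stake $v$ and anchors $z_1,\dots,z_{H-1}$, all initially zero, and stakes $w=e^v$. After a payoff $r\in[-1,2]$ it moves to the solution of
$$b_0(v'-v)+\sum_{1\le j<H}b_j(z'_j-z_j)=r-\varepsilon,\tag{3}$$
where $z_j'$ is the point of $[v'-\theta_j,v'+\theta_j]$ nearest to $z_j$. The left side is continuous and strictly increasing in $v'$, is unbounded in both directions, and vanishes at $v'=v$. The solution is therefore unique.

**Each configuration has its own bettor.** For a stake sequence $(w_t)$, define the *charge*
$$g_t=\omega_Hw_t+\sum_{j<H}\omega_j\operatorname{osc}_{j,t}(w),$$
where $\operatorname{osc}_{j,t}(w)$ is the maximum minus the minimum of $w_u$ over $\max\{1,t-j\}\le u\le t$.

Let $w_t(a)$ and $g_t(a)$ belong to the bettor of configuration $a$, and put
$$W_t=\sum_aw_t(a),\qquad x_t=\frac{w_t}{W_t},\qquad f_t=\min\Big\{1,\frac{\sum_ag_t(a)}{W_t}\Big\}.$$
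Draw independent standard exponential variables $E_1,\dots,E_N$ once, and play $A_t=\arg\min_aE_a/w_t(a)$. Bettor $a$ then receives the payoff
$$r_t(a)=\langle x_t,c_t\rangle+f_t-c_t(a).$$

### 3.3 Own feedback: explore on a Cantor set and extrapolate

**Exploration is clustered at every scale.** Fix $H=N4^J\le T$ with an integer $J\ge0$. Cut time into *root blocks* of length $H$, padding the last with zero costs. Each root carries a 4-ary tree of intervals in which a node of level $j$ has length $N4^j$. The leaves have level $0$.

Every internal node independently marks a uniformly random pair of its children. The root is *live*, and so is each marked child of a live node. An unmarked child of a live node is a *gap*. The live leaves and the gaps partition the root.

On a live leaf $u$, play the $N$ configurations once each, in a uniformly shifted cyclic order. Let $\hat c_u(a)$ be the cost seen for $a$. Maintain the Hedge distribution, proportional to $\exp(-\eta\sum_u\hat c_u(a))$, where the sum is over all completed live leaves and
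$$\eta=\frac{2^{-J}}{2(J+1)}.$$

**Gaps use extrapolated weights.** Let $X_v$ be the Hedge distribution when node $v$ begins. For a root put $Y_v=X_v$. For a live node $v$ of level $j<J$ with parent $p$, put
$$Y_v=Y_p+2^{J-j}(X_v-X_p).\tag{4}$$
On a gap with parent $p$, draw one configuration from $Y_p$ and keep it throughout the gap. Appendix A.3 shows that $Y_p$ is a probability vector.

## 4 Theoretical guarantees

Theorems 1 and 2 solve the refresh game. Theorem 3 converts them into oracle inequalities, and Proposition 5 shows what no controller can do. Below, $c$ and $C$ are positive absolute constants.

### 4.1 The price of refresh for every envelope

**Theorem 1 (Shadow feedback).** *For every envelope and $2\le N\le2^T$, with $\kappa=\lfloor\log_2N\rfloor$ and $H=\lfloor T/\kappa\rfloor$,*
$$\tfrac17\,S(H)\sqrt{\kappa T}\ \le\ V^{\rm sh}\ \le\ 81\,S(H)\sqrt{\kappa T}.$$
*The player of Section 3.2 attains the upper bound.*

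**Why it holds: large movements pay for themselves.** Over $j$ rounds, a relative change of stake smaller than $\theta_j$ rarely causes a switch. A larger change drags anchor $j$. Dragging an anchor in either direction leaves a surplus in the bettor's winnings, and the surplus covers the fees at scale $j$.

**Theorem 2 (Own feedback).** *For every envelope and $2\le N\le T$, let*
$$B=\min_{1\le H\le T}\Big\{H+\frac{T\,(\sqrt N+S(H))}{\sqrt H}\Big\}.$$
*Then $cB/\ln^2T\le V^{\rm own}\le CB\ln N\ln T$. For each $H=N4^J\le T$, the player of Section 3.3 has regret at most*
$$R(H)=2(J+1)H\ln N+\frac{8T(\sqrt N+S(H))}{\sqrt H}.$$

**Why it holds: extrapolation removes the bias of clustered exploration.** Evenly spaced exploration cuts many long epochs, while a Cantor set of dimension $1/2$ cuts few. Clustering creates a bias, because at an explored round Hedge has just seen nearby costs. Equation (4) corrects this exactly: its mean equals the mean of Hedge conditioned on the round being explored.

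**Why it matters: the critical growth rate is the statistical one.** By (1), every fee of order at most $\sqrt\ell$ has index $O(\log T)$, and so behaves almost like a constant fee. Every larger power raises both exponents. The transition occurs at the size of the fluctuations that a valid monitor has to tolerate.

### 4.2 The oracle inequality

**Theorem 3 (Oracle inequality under an unchanged monitor).** *Fix any envelope and allowance, and a stream with $k<N$ invalid configurations. Settled Refresh is sound and raises at most $k$ alarms.*

*(a) With shadow feedback and the parameters of Theorem 1, its overhead is at most $(243/\alpha)\,S(H)\sqrt{\kappa T}$.*

*(b) With own feedback and $H=N4^J\le T$, its overhead is at most $(3/\alpha)R(H)+kH$.*

**Why it holds: settlement is an epoch fee.** A configuration that starts with zero debt can trip the monitor only through its own misses. After $\ell$ queries its debt is at most $\varphi(\ell)+1$, and each fallback removes $\alpha$ of it.

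### 4.3 Corollaries, and what cannot be improved

**Corollary 4.** *Suppose $\varphi(\ell)\le\sigma\sqrt\ell$ for all $\ell$.*

*(a) Rates. The overhead with shadow feedback is $O(\alpha^{-1}\sigma\sqrt{T\ln N}\,\ln T)$. With own feedback it is $\widetilde O(\alpha^{-1}(N+\sigma^2)^{1/3}T^{2/3})$ for a class of valid configurations. For an arbitrary class this bound grows by a factor $N^{1/3}$.*

*(b) No alarms at all. A variant never alarms on any stream. It obeys the same bounds when "valid" is strengthened to mean that, at every query, the configuration's own record could absorb a miss without an alarm.*

*(c) Other stateful systems. Let $N$ policies have fixed cost sequences in $[0,1]$, all observed after each round. Suppose a takeover routine can be started from any state, at any round and with any target policy. Suppose also that, for every $\ell$, its expected cost over its first $\ell$ rounds exceeds the target's by at most $\Lambda\varphi(\ell)$, where $\Lambda\ge1$. Then regret $O(\Lambda\sigma\sqrt{T\ln N}\,\ln T)$ against the best policy is attainable.*

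**Proposition 5 (Limits for sound controllers).** *In each case below, every sound controller has at least the stated overhead on some stream on which all configurations are valid.*

*(a) For any monitor, shadow feedback and $N\le 2^T$: $c\sqrt{T\ln N}$.*

*(b) For $\varphi(\ell)=\min\{\ell,1\}$, own feedback, $\alpha=1/(2r)$ with $r$ an integer, and $T\ge rN$: $cN^{1/3}(T/r)^{2/3}/\ln T$.*

*(c) For $\varphi(\ell)=\ell^\gamma$ with fixed $\gamma\in(1/2,1)$, $N=2$ and shadow feedback: $\Omega(T^\gamma)$.*

*(d) For a monitor that checks only the intervals $[1,t]$, against a positive nondecreasing boundary $h(t)=o(t)$, with $\alpha\le1/2$, $N=2$ and shadow feedback: $\alpha T/8-o(T)$.*

**The choice of monitor decides whether efficient control is possible.** Parts (a) and (b) show that neither exponent in Corollary 4(a) can be lowered over its class of monitors. Part (c) matches Theorem 3(a) above the critical power. Part (d) shows that a monitor which lets unused allowance accumulate forever admits no oracle inequality.

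## 5 Conclusion

One index, $S$, determines the price of refresh under both kinds of feedback. For square-root window monitors, a controller can match the cheapest valid configuration under arbitrary drift, with overhead $\widetilde O(\sqrt T)$ under shadow feedback and $\widetilde O(T^{2/3})$ under own feedback.

The lower bounds for controllers are less complete than those for the refresh game. At $\varphi(\ell)=\sqrt\ell$ a factor $\log T$ remains under shadow feedback. The own-feedback lower bound is proved for a CUSUM monitor and not for every envelope. We also do not know whether the extra factor $N^{1/3}$ for classes with invalid members is needed.

**Reproducibility statement.** The paper has no experiments. Beyond textbook facts, the proofs use one external theorem, which is stated in Appendix B.2.

## Appendix A. Proofs of the upper bounds

### A.1 The wealth of one bettor

**Lemma 6.** *For all payoffs $r_t\in[-1,2]$, the bettor (3) satisfies*
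$$\sum_{t\le T}(w_tr_t-g_t)\ \ge\ U\exp\Big(\frac{\sum_tr_t-\varepsilon T}{U}\Big)-2U.$$

*Proof.* Sums over $j$ run over $1\le j<H$. Put $Z_j=e^{z_j}$ and $P=b_0w+\sum_jb_j\cosh(\theta_j)Z_j$.

Consider one update. Convexity gives $w'(v'-v)\ge w'-w$ and $Z_j'(z_j'-z_j)\ge Z_j'-Z_j$. If anchor $j$ rises then $w'=e^{\theta_j}Z_j'$, and if it falls then $w'=e^{-\theta_j}Z_j'$. In all cases,
$$w'(z_j'-z_j)\ge\cosh(\theta_j)(Z_j'-Z_j)+\sinh(\theta_j)|Z_j'-Z_j|.$$
Multiply (3) by $w'$ and use $b_j\sinh\theta_j\ge b_j\theta_j=2j\omega_j$:
$$w'(r-\varepsilon)\ge P'-P+\sum_j2j\omega_j|Z_j'-Z_j|.$$

Since $\varepsilon\le3$, we have $|r-\varepsilon|\le4$. All terms on the left of (3) have the same sign, so $|v'-v|\le4/b_0\le1/8$. Hence $|w'-w|\le8w/b_0$ and $(w'-w)(r-\varepsilon)\le w/\sqrt H$.

Let $\mathrm{TV}_j=\sum_{t\le T}|Z_{j,t+1}-Z_{j,t}|$. Summing over rounds and using $\varepsilon-1/\sqrt H\ge2S/\sqrt H$ gives
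$$\sum_tw_tr_t\ge P_{T+1}-P_1+\frac{2S}{\sqrt H}\sum_tw_t+\sum_j2j\omega_j\mathrm{TV}_j.\tag{5}$$

We next bound the charges. At all times $e^{-\theta_j}Z_j\le w\le e^{\theta_j}Z_j$, and $\theta_j\le1/2$. Therefore
$$\operatorname{osc}_{j,t}(w)\le e^{\theta_j}\operatorname{osc}_{j,t}(Z_j)+(e^{\theta_j}-e^{-\theta_j})Z_{j,t}\le2\operatorname{osc}_{j,t}(Z_j)+4\theta_jw_t.$$
Each increment of $Z_j$ lies in at most $j$ of these windows, so $\sum_t\operatorname{osc}_{j,t}(Z_j)\le j\,\mathrm{TV}_j$. By (2), $\omega_H+\sum_j4\theta_j\omega_j\le2S/\sqrt H$. The last two terms of (5) thus sum to at least $\sum_tg_t$.

Finally, $P_1\le U\cosh(1/2)\le2U$. By (3), the final value of $b_0v+\sum_jb_jz_j$ is $\sum_tr_t-\varepsilon T$. Jensen's inequality gives $P_{T+1}\ge U\exp((\sum_tr_t-\varepsilon T)/U)$. ∎

### A.2 Proof of the upper bound in Theorem 1

In every round,
$$\sum_a\big(w_t(a)r_t(a)-g_t(a)\big)=W_tf_t-\sum_ag_t(a)\le0.$$
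Summing Lemma 6 over the bettors shows that each exponential in it is at most $2N$. Hence, for every $a$,
$$\sum_t\big(\langle x_t,c_t\rangle+f_t-c_t(a)\big)\le\varepsilon T+U\ln(2N).\tag{6}$$
The stakes do not depend on $E_1,\dots,E_N$, so $A_t$ has law $x_t$. It remains to compare the fees with $\sum_tf_t$.

Let $\underline w(a)$ and $\overline w(a)$ be the smallest and largest stakes of $a$ in a window ending at $t$. Configuration $a$ is played throughout the window if $E_a/\underline w(a)<E_{a'}/\overline w(a')$ for all $a'\ne a$. These events are disjoint, and each has probability at least $\underline w(a)/\sum_{a'}\overline w(a')$. The probability of a switch in the window is therefore at most
$$\sum_a\big(\overline w(a)-\underline w(a)\big)/W_t.$$

Let $\tau_t\ge1$ be the position of round $t$ within its epoch. The total fee is $\sum_td_{\tau_t}$, and by (2),
$$d_{\tau_t}\le\min\Big\{1,\ \omega_H+\sum_{j<H}\omega_j\mathbf 1\{\tau_t\le j\}\Big\}.$$
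If $\tau_t\le j$, then either $t\le j$ or a switch occurs within $[t-j,t]$. So $\mathbb E\,d_{\tau_t}\le f_t+\sum_{j<H}\omega_j\mathbf 1\{t\le j\}$. The last term sums over $t$ to at most $\sum_jj\omega_j\le S\sqrt H$.

With (6), the regret is at most
$$3ST/\sqrt H+36S\sqrt H\ln(2N)+S\sqrt H.$$
Since $T/(2\kappa)\le H\le T/\kappa$ and $\ln(2N)\le3\kappa\ln2$, this is at most $81S\sqrt{\kappa T}$. ∎

### A.3 Proof of the upper bound in Theorem 2

We prove the bound $R(H)$ against each fixed $a$, allowing the costs of a root block to depend on the history before that block. Let $T'\le2T$ be the padded horizon. A node of level $j$ is live with probability $2^{j-J}$, and it then contains exactly $2^j$ live leaves.

*The weights are probabilities.* The coordinates of $Y_v$ sum to one by (4). A Hedge update multiplies each coordinate by a factor in $[e^{-\eta},e^\eta]$. At most $2^j$ updates occur between the start of a parent $p$ and the start of its live child $v$ of level $j$. Hence, coordinatewise,
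$$X_v-X_p\ge-\eta2^jX_p\ge-\eta2^je^{\eta2^J}X_{\rm root}.$$
Summing (4) along the path from the root gives $Y_v\ge(1-J\eta2^Je^{1/2})X_{\rm root}\ge0$.

*The extrapolation is unbiased.* Condition on the history before a root, which fixes its costs. Take a leaf $u=v_0$ with ancestors $v_1,\dots,v_J$. Let $\widetilde Y_u$ be the value of $Y$ at the lowest live node in this chain, so that
$$\widetilde Y_u=X_{v_J}+\sum_{j<J}2^{J-j}\mathbf 1\{v_j\text{ live}\}(X_{v_j}-X_{v_{j+1}}).$$

The leaf $u$ is live exactly when $v_j$ is live and the marks chosen by $v_j,\dots,v_1$ follow the path to $u$. These marks are independent of the triple $(X_{v_j},X_{v_{j+1}},\mathbf 1\{v_j\text{ live}\})$. The $j$th summand therefore has mean
$$\mathbb E[X_{v_j}-X_{v_{j+1}}\mid v_j\text{ live}]=\mathbb E[X_{v_j}-X_{v_{j+1}}\mid u\text{ live}].$$
The sum telescopes to
$$\mathbb E\widetilde Y_u=\mathbb E[X_u\mid u\text{ live}]=2^J\,\mathbb E[\mathbf 1\{u\text{ live}\}X_u].\tag{7}$$

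*Costs.* Let $\bar c_u$ be the average cost vector on $u$. Over the cyclic shift, $\hat c_u$ has mean $\bar c_u$. If $u$ is not live, the configuration played on it was drawn from $\widetilde Y_u$. If $u$ is live, its cost is at most $N$. By (7), the expected cost on $u$, minus that of $a$, is at most
$$N2^J\,\mathbb E\big[\mathbf 1\{u\text{ live}\}\big(\langle X_u,\hat c_u\rangle-\hat c_u(a)\big)\big]+N2^{-J}.$$

There are $n=T'/(N2^J)$ live leaves in total. On every path, Hedge's regret on them is at most $\ln N/\eta+\eta n/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Summing over leaves bounds the regret without fees by $2(J+1)H\ln N+2T'2^{-J}$.

*Fees.* By subadditivity we may charge each exploration round and each gap as a separate epoch. Exploration contributes $T'2^{-J}$. Each root has $2^{J-j}$ gaps of length $L_j=N4^j$, for $0\le j<J$. The gaps contribute
$$\frac{T'}{\sqrt H}\sum_{j<J}\frac{\varphi(L_j)}{\sqrt{L_j}}
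=\frac{T'}{\sqrt H}\sum_{\ell\le H}d_\ell\sum_{j<J:\,L_j\ge\ell}L_j^{-1/2}
\le\frac{4T'S(H)}{\sqrt H},$$
where we bounded the inner sum by $2/\sqrt\ell$ and used (1). Since $2^{-J}=\sqrt{N/H}$, the total is at most $R(H)$.

Finally, let $H^*$ attain $B$. If $H^*<N$, then $B\ge T$ and the trivial bound $2T$ suffices. Otherwise take $H=N4^J\in(H^*/4,H^*]$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

*Soundness.* The served queries of an epoch, if there are any, form one interval. Call it a *stretch*. If it starts at $s$, then $Q_{s-1}=0$.

Suppose an alarm occurs at a time $t$ in this stretch, through an interval $[u,t]$. If $u<s$, the excess of $[u,s-1]$ is at most $Q_{s-1}=0$. The excess of $[s,t]$ is then at least $\varphi(t-u+1)\ge\varphi(t-s+1)$. In either case, some interval inside the stretch reaches the envelope, so $A_t$ is invalid. It is then retired, which limits the number of alarms to $k$.

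*Overhead.* A stretch has no alarm before its last query. A stretch of length $\ell$ therefore ends with debt at most $\varphi(\ell)+1$. It is followed by at most $\lceil(\varphi(\ell)+1)/\alpha\rceil\le3\varphi(\ell)/\alpha$ fallbacks that begin with positive debt.

Every other fallback occurs because $A_t$ is retired. Under shadow feedback $\tilde c_t(A_t)=1$ on all such queries. Under own feedback this fails on at most $kH$ of them. The controller's cost is thus at most
$$\sum_t\tilde c_t(A_t)+\frac3\alpha\sum_e\varphi(\ell_e),$$
plus $kH$ under own feedback.

For valid $a$ we have $\tilde c_t(a)=c_t(a)$. Under shadow feedback $\tilde c$ is fixed by the stream, so Appendix A.2 applies. Under own feedback it is fixed before each root block, so Appendix A.3 applies. Multiplying their bounds by $3/\alpha$ proves Theorem 3.

*Corollary 4(a).* By (1), $S(H)\le\sigma(1+\ln T)$. For own feedback, take $H$ within a factor $4$ of $(N+\sigma^2)^{1/3}T^{2/3}$ for a valid class, and of $(N+\sigma^2)^{1/3}(T/N)^{2/3}$ in general. If this target lies outside $[N,T]$, the claimed bound is at least $T$ and is trivial.

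*Corollary 4(b).* Retire a configuration, and fall back, whenever it is about to be served at a query where a miss would cause an alarm. Then no alarm occurs. The soundness argument, applied to that hypothetical miss, shows that the configuration's own record could not have absorbed it. Under shadow feedback, set $\tilde c_t(a)=1$ from the first query at which the record of $a$ cannot absorb a miss. The overhead argument is unchanged.

*Corollary 4(c).* Run the player of Section 3.2 on the costs divided by $\Lambda$, and restart the takeover routine at each epoch. The sequence $(A_t)$ is independent of the routine's randomness. Condition on it and sum the routine's guarantee over the epochs. ∎

## Appendix B. Proofs of the lower bounds

We use random streams throughout. A lower bound on the average implies the same bound for some fixed stream.

### B.1 Proof of the lower bound in Theorem 1

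Label the configurations by vectors in $\{\pm1\}^\kappa$ so that every vector occurs. Use $\kappa$ independent phases of $H$ rounds, with zero costs afterwards.

Within a phase, number the rounds $1,\dots,H$ and draw independent standard Gaussians $\xi_1,\dots,\xi_H$. With $t_j=\max\{1,t-j+1\}$, put
$$s_{j,t}=\operatorname{sign}(\xi_{t_j}+\dots+\xi_t),\qquad u_t=\sum_{j\le H}\omega_js_{j,t}\in[-1,1].$$
A configuration whose label for this phase is $e$ has cost $(1-eu_t)/2$.

*The player gains nothing after fees.* Let $e_t$ be the label played, and let $\tau_t$ again be the position of the round within its epoch. The label $e_{t_j}$ is independent of $s_{j,t}$, which has mean zero. Hence
$$\mathbb E[e_ts_{j,t}]=\mathbb E[(e_t-e_{t_j})s_{j,t}]\le2\,\mathbb P(\tau_t\le j).$$
By (2), $\mathbb E[e_tu_t]/2\le\mathbb E\,d_{\tau_t}$. The player's expected cost plus fee is thus at least $1/2$ per round.

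*The best configuration gains.* Centered Gaussians with correlation $\rho\ge0$ have sign correlation $(2/\pi)\arcsin\rho\ge2\rho/\pi$. Therefore
$$\mathbb E\Big|\sum_tu_t\Big|\ge\mathbb E\Big[\operatorname{sign}\Big(\sum_t\xi_t\Big)\sum_tu_t\Big]\ge\frac2\pi\sum_j\omega_j\sum_t\sqrt{\frac{\min\{j,t\}}H}\ge\frac4{3\pi}S(H)\sqrt H.$$
The last step uses $\min\{j,t\}\ge jt/H$ and $\sum_t\sqrt t\ge\frac23H^{3/2}$.

Some configuration has the better label in every phase. The regret is therefore at least $\frac2{3\pi}\kappa S(H)\sqrt H\ge\frac17S(H)\sqrt{\kappa T}$. ∎

### B.2 Proof of the lower bound in Theorem 2

We use the following result of Dekel et al. (2014a). *For $2\le N\le T$, the minimax regret of the $N$-armed bandit with fixed losses in $[0,1]$ and unit switching cost is at least $cN^{1/3}T^{2/3}/\ln T$.* Since $\varphi(\ell)\ge1$ for $\ell\ge1$, this also bounds $V^{\rm own}$ from below.

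The next lemma combines their multiscale random walk with costs that differ on only a sparse set of blocks.

**Lemma 7.** *For $T\ge 2$ and $1\le K\le T$,*
$$V^{\rm own}\ge\frac c{\ln T}\min\Big\{\frac{T\varphi(K)}K,\ \Big(\frac{\varphi(K)^2}K\Big)^{1/3}T^{2/3}\Big\}.$$

*Proof.* It suffices to take $N=2$, since further configurations can be duplicates and merging epochs does not raise fees. It also suffices to treat deterministic players. Set
$$n=\lfloor T/K\rfloor,\quad D=1+\lfloor\log_2T\rfloor,\quad \beta=\frac{\varphi(K)}{16K},\quad \epsilon=\min\Big\{\frac\beta4,\ \frac1D\Big(\frac{\beta^2K}T\Big)^{1/3}\Big\}.$$

*Construction.* Let $\rho(i)$ be $i$ minus the largest power of two dividing $i$. Put $G_0=0$ and $G_i=G_{\rho(i)}+\xi_i$, where the $\xi_i$ are independent centered Gaussians with standard deviation $1/(16D)$.

Each index lies in at most $D$ of the intervals $(\rho(i),i]$, because intervals of equal length are disjoint. Each $G_i$ is a sum of at most $D$ increments, so $\mathbb P(|G_i|>1/8)\le2e^{-2D}\le2/T$.

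Draw $\chi$ uniformly from $\{1,2\}$. Let $\mu_i(a)=\frac12+G_i-\epsilon\mathbf 1\{a=\chi\}$, and let $p_i(a)$ be its projection onto $[1/4,3/4]$. Throughout the $i$th block of $K$ rounds, configuration $a$ costs $\mathbf 1\{\zeta_{i,a}<p_i(a)\}$. The variables $\zeta_{i,1},\zeta_{i,2}$ are uniform on $[0,1]$ and fresh in each block. They are independent with probability $\beta$ and equal otherwise. Costs after block $n$ are zero.

Let $a_i$ be the first action in block $i$, and also reveal $y_i=\mu_i(a_i)$ after that round. Call a block *split* if both actions are played in it. Whether it is split is determined by earlier observations, $y_i$ and the cost of $a_i$. Given these and $\chi$, the probability $q_\chi$ that the other cost differs satisfies
$$\beta/4\le q_\chi\le2\beta,\qquad |q_1-q_2|\le4\epsilon.\tag{8}$$
Indeed, with equal uniforms this probability lies in $[0,4\epsilon]$. With independent uniforms it lies in $[1/4,3/4]$ and changes by at most $2\epsilon$ with $\chi$.

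*Regret.* Let $\nu\ge1$ count the blocks in which an epoch starts. The sum $\sum_e\min\{\ell_e,K\}$ is the size of the union of $[s,s+K-1]\cap[1,T]$ over epoch starts $s$. Taking starts from every second counted block gives $\max\{1,\lfloor\nu/2\rfloor\}\ge\nu/3$ disjoint intervals of full length. Since $\varphi(\ell)\ge\min\{\ell,K\}\varphi(K)/K$, the fees are at least $\nu\varphi(K)/3$.

At most $\nu$ blocks are split. By (8), each saves at most $2\beta K=\varphi(K)/8$ in conditional expectation, compared with keeping $a_i$. The gap between the two means $p_i(a)$ equals $\epsilon$ unless $|G_i|>1/8$, and these exceptions remove at most $2\epsilon\le1/32$ from the expected regret. The expected regret $R_\chi$ given $\chi$ therefore satisfies
$$R_\chi\ge\epsilon K\sum_i\mathbb P_\chi(a_i\ne\chi)+\frac{\varphi(K)}6\,\mathbb E_\chi\nu.\tag{9}$$

*Information.* Put $y_0=1/2$ and $a_0=0$. Then
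$$y_i=y_{\rho(i)}+\xi_i-\epsilon\big(\mathbf 1\{a_i=\chi\}-\mathbf 1\{a_{\rho(i)}=\chi\}\big).$$
The conditional law of $y_i$ does not depend on $\chi$ if $a_i=a_{\rho(i)}$. Otherwise its two versions have Kullback–Leibler divergence at most $512D^2\epsilon^2$. At most $2\nu$ indices have $a_i\ne a_{i-1}$, so at most $2D\nu$ have $a_i\ne a_{\rho(i)}$.

Given $y_i$, the law of the cost of $a_i$ does not depend on $\chi$. By (8), the second cost seen in a split block contributes divergence at most $(q_1-q_2)^2/(q_2(1-q_2))\le74\epsilon^2/\beta$.

Let $R=(R_1+R_2)/2$. By (9), $\mathbb E_1\nu\le R/(\beta K)$. Using $\beta\le1/16$, the chain rule bounds the divergence between the laws of the observations:
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\Big(1024D^3+\frac{74}\beta\Big)\epsilon^2\,\mathbb E_1\nu\le\frac{140D^3\epsilon^2R}{\beta^2K}\le\frac{140R}{\epsilon T}.$$

Suppose $R<\epsilon T/280$. Pinsker's inequality then gives $\mathbb P_1(a_i=2)+\mathbb P_2(a_i=1)\ge1/2$ for every $i$. By (9), $R\ge\epsilon Kn/4\ge\epsilon T/8$, a contradiction. So $R\ge\epsilon T/280$, which is the claim. ∎

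To finish Theorem 2, let $H$ be the largest integer in $[1,T]$ with $H\le TS(H)/\sqrt H$. Evaluate the expression defining $B$ at the larger of $\min\{H+1,T\}$ and $\lceil N^{1/3}T^{2/3}\rceil$. Since $S(H)/\sqrt H$ is nonincreasing and at most one, this gives
$$B\le C\big(H+N^{1/3}T^{2/3}\big).$$
By (1), some $K\le H$ has $\varphi(K)/\sqrt K\ge H^{3/2}/(T(1+\ln T))$. For this $K$, both terms of the minimum in Lemma 7 are at least $H/(1+\ln T)$. Together with the theorem of Dekel et al., this gives $V^{\rm own}\ge cB/\ln^2T$. ∎

### B.3 Proof of Proposition 5

**Part (a).** Use no misses, and use the phases of Appendix B.1 with independent uniform signs $u_t$. Every controller pays at least $1/2$ per round of these phases in expectation. By Khintchine's inequality, the best configuration saves at least $\frac\kappa2\sqrt{H/2}$ in expectation.

**Part (b).** First let $\alpha=1/2$. The monitor then forbids exactly two consecutive misses.

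Let the sequences $(m_t(a))_{t\ge0}$ be independent stationary Markov chains that move from $1$ to $0$ surely, and from $0$ to $1$ with probability $1/2$. All configurations are valid. The probability of state $1$ is $1/3$ in stationarity, and it is at least $1/4$ two or more steps after any given state.

Given any losses $L_t(a)\in[0,1]$, set
$$c_t(a)=\frac14+\frac{L_t(a)}{64}+\frac{m_{t-1}(a)-m_t(a)}{16}\in[0,1/2].$$
By simulating the chains, a sound controller becomes a randomized bandit player for $L$. For fixed $L$, its history constrains the chain of $a$ only up to the last query at which $a$ was run. The Markov property applies from that query on.

Suppose the controller switches at $t$ and serves at both $t-1$ and $t$. The incoming configuration was last run at $t-2$ or earlier, if at all. It therefore misses with conditional probability at least $1/4$, and soundness forces
$$m_{t-1}(A_{t-1})=0\quad\text{almost surely}.\tag{10}$$

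Call a switch at $t\ge3$ *clean* if queries $t-2$, $t-1$ and $t$ are all served. At a clean switch, $m_{t-1}(A_t)=1$ with conditional probability at least $1/4$. This is immediate unless $A_t$ was last run at $t-2$. In that case, (10) applied at $t-1$ gives $m_{t-2}(A_t)=0$, and the probability is $1/2$.

Let $s$ and $F$ be the numbers of switches and fallbacks. At most $3F+1$ switches are not clean. Rearranging the sum,
$$\mathbb E\sum_{t\ge1}\big(m_{t-1}(A_t)-m_t(A_t)\big)\ge\mathbb E\sum_{t\ge2}\big(m_{t-1}(A_t)-m_{t-1}(A_{t-1})\big)-1\ge\frac{\mathbb Es}4-\frac54(3\,\mathbb EF+1)-1.$$
Each fallback adds at least $1/2$ to the cost. For a fixed configuration, the miss terms telescope to at most $1/16$. The overhead is therefore at least
$$\frac1{64}\,\mathbb E\Big[\sum_tL_t(A_t)+s-\min_a\sum_tL_t(a)\Big]-1.$$
The theorem of Dekel et al. gives the claim, with the additive constant absorbed using part (a).

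For $\alpha=1/(2r)$, follow each query by $r-1$ queries with zero costs and no misses. The monitor then forbids exactly two misses at consecutive original queries, and the same argument applies with horizon $\lfloor T/r\rfloor$.

**Parts (c) and (d).** We use the spend-or-save construction of Mannor et al. (2009) and Immorlica et al. (2022). Take $T=2\ell$; an odd last query can be given zero costs and no misses.

Suppose two valid sequences have $p_a$ misses in the first half and $q_a$ in the second, for $a=1,2$. Suppose also that every sequence without an alarm has at most $\Gamma$ misses. Set $c_t(a)=1-\pi_tm_t(a)$. In the first half $\pi_t=1/2$. In the second half $\pi_t$ is constantly $0$ or constantly $1$, by a fair coin.

A sound controller pays $T-\sum_t\pi_tM_t$. Its first half is independent of the coin, so its expected saving is at most $\Gamma/2$. Choosing configuration 1 when the coin is $0$, and configuration 2 otherwise, saves $p_1/4+p_2/4+q_2/2$ in expectation. The overhead is at least
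$$\frac{p_1-p_2}4-\frac{\Gamma-p_2-q_2}2.\tag{11}$$

We turn a sequence of rates in $[0,1]$ into misses by rounding its cumulative sums down. This changes every interval sum by less than one.

For (d), use the rates $(\alpha,\alpha)$ and $(0,2\alpha)$ on the two halves. Both sequences have nonpositive excess on every prefix, and we may take $\Gamma=\alpha T+h(T)$. Then (11) equals $\alpha T/8-o(T)$.

For (c), put $x=\alpha+(\varphi(\ell)-1)/\ell$ and $y=\alpha+(\varphi(2\ell)-\varphi(\ell))/\ell$, and use the rates $(x,y)$ and $(y,x)$. For large $\ell$ we have $y\le x\le1$.

Before rounding, the excess of an interval of length $j$ is at most the piecewise linear function through $(0,0)$, $(\ell,\varphi(\ell)-1)$ and $(2\ell,\varphi(2\ell)-1)$. For large $\ell$ this function is at most $\varphi(j)-1$ at $j=2$, and hence on all of $[2,2\ell]$ by concavity. Intervals of length one never alarm, so both rounded sequences are valid. With $\Gamma=\alpha T+\varphi(2\ell)$, (11) equals $(2-2^\gamma)\ell^\gamma/4-O(1)$. ∎

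## Appendix C. Related work

**Monitoring.** Dubey and Huo (2026) bound false alarms for a wealth process run across certified refreshes. They do not formalize the class in their oracle question, and pathwise validity is our formalization. Their start-time mixture averages evidence over start times, whereas our monitors take a maximum over windows. We claim no exact guarantee for their particular mixture.

**Switching costs.** The rates for a constant fee are due to Kalai and Vempala (2005) and Geulen et al. (2010) with full information, and to Arora et al. (2012) and Dekel et al. (2014a) for bandits. Zhang et al. (2022) combine parameter-free learning with a constant switching cost. Emek et al. (2020) reduce learning in stateful systems to switching costs by charging every switch the worst-case takeover cost. This gives order $T^{3/4}$ when that cost is $\sqrt T$. Corollary 4(c) gives $\sqrt T\log T$ when the square-root guarantee holds at every length. Dekel et al. (2014b) hide switching costs inside composite losses, in the spirit of Proposition 5(b).

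**Constraints.** Sinha and Vaze (2024) compete with actions that are feasible in every round. Stradi et al. (2026) give bandit bounds that adapt to how adversarial the constraints are. Both allow the learner a violation. Hosseini et al. (2026) study exact sliding-window constraints in linear bandits.

**Techniques.** The coupling in Appendix A.2 is the exponential-clock rounding of Buchbinder et al. (2013). The index $S$ parallels the series in the martingale approximation of Maxwell and Woodroofe (2000), which suggested its form.

## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
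- N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*, 2013.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. *ALT*, 2019.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014a.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Online learning with composite loss functions. *COLT*, 2014b.
- P. Dubey and X. Huo. Certified adaptive refresh: anytime-valid monitoring for federated conformal RAG. arXiv:2605.29139, 2026.
- Y. Emek, R. Lavi, R. Niazadeh and Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. *NeurIPS*, 2020.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
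- S. M. H. Hosseini, Y. Abbasi-Yadkori and S. Vakili. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.
- N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- M. Krasnosel'skii and A. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos and P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.
- S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, 2000.
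- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.
- Z. Zhang, A. Cutkosky and I. Paschalidis. Optimal comparator adaptive online learning with switching cost. *NeurIPS*, 2022.
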